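# Limits on Speeding up the Convergence of Real-Time Search: Gridworld Setup and Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Furcy and Koenig proved that FALCONS, a real-time search method that moves to successors with smallest f-values, converges to a shortest path. They measured savings over LRTA\* of up to sixty percent of the actions and seventy percent of the trials, and proposed looking for further successor-selection rules. This report bounds what such rules can save in their Gridworld domain with random obstacles and random systematic tie-breaking. We consider every deterministic rule that uses the same values and updates as FALCONS and has its convergence guarantee. For every sufficiently small positive obstacle density, each such rule needs $\Omega(L^3)$ expected actions on $L\times L$ maps and $\Omega(L^2)$ expected trials on $L\times\lfloor L/2\rfloor$ maps. This holds even if we condition on the heuristic underestimating the start–goal distance by at most two. LRTA\* attains both bounds, whereas an agent with a stack needs only $O(L^2)$ actions and two trials on the same instances. Without the conditioning, the action bound holds at every positive density below one half. Finally, we give a map with three obstacles on which FALCONS does beat LRTA\* by a factor of $\Omega(L)$ in both measures.

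1. $s := s_{start}$.
2. Choose $s'\in succ(s)$ by applying the rule to the view at $s$ (D2). **[SELECT]**
3. If $s\ne s_{start}$, then $g(s) := 1+\min_{s''\in pred(s)} g(s'')$. **[G-UPDATE, optional]**

   If $s\ne s_{goal}$, then $h(s) := 1+\min_{s''\in succ(s)} h(s'')$. **[H-UPDATE]**
4. If $s=s_{goal}$, then end the trial.
5. Set $s := s'$ and go to 2.

*Figure 1: Real-time search with an arbitrary successor-selection rule (unit costs, consistent values)*

## 1 Introduction

This report has two parts. The first turns the Gridworld experiment of (Furcy & Koenig 2000b) into a random model of arbitrary size. The second proves bounds on the cost of convergence in this model.

Figure 1 shows the methods that we study. LRTA\* (Korf 1990) omits G-UPDATE and selects a successor with the smallest h-value. FALCONS (Furcy & Koenig 2000a) selects a successor that minimizes $f(s')=\max(g(s')+h(s'),h(s_{start}))$, and breaks ties towards smaller h-values. We allow any deterministic choice based on these values, provided that it is *sound*, that is, it guarantees convergence to a shortest path.

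The table summarizes Theorems 1 and 2. It gives expected costs for a small fixed obstacle density, conditioned on the heuristic being wrong by at most two at the start.

| Method | Actions ($L\times L$ maps) | Trials ($L\times\lfloor L/2\rfloor$ maps) |
|---|---|---|
| Every sound rule, including FALCONS | $\Omega(L^3)$ | $\Omega(L^2)$ |
| LRTA\* | $\Theta(L^3)$ | $\Theta(L^2)$ |
| Backtracking with a stack | $O(L^2)$ | at most 2 |

Thus, a factor of order $L$ in actions and of order $L^2$ in trials can be saved on these instances, but no sound rule saves more than a constant factor. Theorem 4 shows that successor selection can yield unbounded savings on particular maps.

Earlier lower bounds concern the first trial of specific methods (Koenig & Simmons 1996; Sturtevant & Bulitko 2016), or count how much the h-values must grow before convergence (Sturtevant, Bulitko, & Björnsson 2010). The last of these is closest to our work, and we use its idea in Theorem 3. It gives at most $O(L^2)$ on the instances in the table, and it does not bound the number of trials. We know of no earlier bound for all sound rules that exceeds it.

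Our proof instead shows that the agent keeps losing the place where learning is needed. A small pattern of obstacles sends it into territory that it has already learned. There, soundness forces it to walk on towards the goal, and a percolation argument shows that it cannot turn back for a long time. A random map contains $\Omega(L^2)$ such patterns in expectation, and the agent has to pay for each one separately.

The density threshold that we obtain for Theorem 1 is far below the 35 percent used in the experiments. At that density, we prove only the unconditioned action bound (Theorem 3). Our constants are not explicit. Theorem 1 does not cover larger lookaheads, additional memory, other update rules, or rules that are sound only in undirected spaces.

## 2 Setup

### 2.1 Domain and Heuristics

A **Gridworld** is a rectangle of cells, each of which is free or an obstacle. The agent can move at cost one to any of the up to eight adjacent free cells. The coordinates $x(v)$ and $y(v)$ of cell $v$ increase to the east and north. The heuristic is
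$$N(u,v)=\max(|x(u)-x(v)|,\,|y(u)-y(v)|).$$
The initial values are $g(v)=N(s_{start},v)$ and $h(v)=N(v,s_{goal})$. The phrase "within distance $r$" always refers to $N$.

A **random instance** has $L$ columns and $M$ rows, numbered from zero. Each cell is an obstacle with probability $q$, independently of the others. The start and goal are independent and uniform. The instance is *solvable* if they are distinct, free and connected. The state space is then their connected component.

### 2.2 Runs and Tie-Breaking

As in (Furcy & Koenig 2000b), each cell receives an order of its successors that stays fixed during the run. FALCONS and LRTA\* use it to break their remaining ties. A *trial* leads from the start to the goal, and values are kept between trials. A *run* ends with the first trial that changes no value. We count the actions and trials of a run.

## 3 Theoretical Results

### 3.1 Definitions

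We write $sd(s)$ and $gd(s)$ for the true distances from the start and to the goal. We also write $C^*:=gd(s_{start})$, and $H$ for the current value of $h(s_{start})$.

**D1** Values are *consistent* iff they are nonnegative, $g(s_{start})=h(s_{goal})=0$, and every action $s\to s'$ satisfies $g(s')\le g(s)+1$ and $h(s)\le h(s')+1$.

**D2** The *view* at $s$ consists of $H$, the pair $(g,h)$ of values of $s$, and the ordered list $(g_1,h_1),\dots,(g_k,h_k)$ of values of its successors. A *rule* maps every view to a position in its list.

**D3** A rule is *sound* iff all trials terminate and eventually follow a shortest path. This is required for every finite unit-cost state space with finite goal distances, directed or not, all consistent initial values, and all successor orders.

**D4** A view is *settled* iff $h=1+\min_i h_i\ge2$ and $g+h\le H$. We also require $g_i\le g+1$ for all $i$, and $h=H$ if $g=0$. These last two conditions hold in every view that occurs in a Gridworld.

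**D5** An *eastward path* is a path of free cells on which every move increases $x$ by one.

**D6** An instance is *nearly exact* iff it is solvable and $C^*\le N(s_{start},s_{goal})+2$.

The updates of Figure 1 preserve consistency, and hence admissibility. They never lower a value, and in a Gridworld they raise a value by at most two. For unit costs and consistent values they coincide with the updates of FALCONS. FALCONS is sound with and without G-UPDATE (Furcy & Koenig 2000b, Theorems 3 and 4), and LRTA\* is sound as well.

### 3.2 Notation

Let $x_s:=x(s_{start})$, $x_g:=x(s_{goal})$ and $D:=x_g-x_s$. We measure the current values by their excess over horizontal distance:
$$\alpha(v):=g(v)-(x(v)-x_s),\qquad \beta(v):=h(v)-(x_g-x(v)).$$
Both are nonnegative, and $g(v)+h(v)=D+\alpha(v)+\beta(v)$. Consistency implies:
$$\text{along an eastward path, $\alpha$ cannot increase and $\beta$ cannot decrease.}\tag{1}$$

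Cells are *4-adjacent* if they share a side, and *8-adjacent* if they share a side or a corner.

### 3.3 Assumptions

**A1** The agent executes Figure 1, with or without G-UPDATE, on a solvable Gridworld with the initial values of Section 2.1.

**A2** The rule is sound for that choice of updates.

**A3** The successor orders are induced by uniform random permutations of the eight directions, independent of each other and of the map.

We use Hoeffding's maximal inequality, the Harris inequality, and two published facts.

**F1** (Kesten 1982; Grimmett 1999) Let $q<1/2$ on $\mathbb Z^2$. The 4-connected obstacle cluster of a cell has finite expected size. The free cells almost surely have a unique infinite 8-connected cluster, which contains a given cell with probability $\theta>0$.

**F2** (Timár 2013, Lemma 2) Let $K$ be a 4-connected subset of a rectangle or of $\mathbb Z^2$, and let $Q$ be a 4-connected component of its complement. The set $\partial Q$ of cells of $Q$ that are 4-adjacent to $K$ is 8-connected.

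### 3.4 Proofs

We first derive what soundness forces a rule to do (Lemmata 1 and 2) and collect three tools (Lemmata 3–5). We then construct the traps (Lemmata 6–8) and prove the main lower bound (Theorem 1). The matching upper bounds (Theorem 2), the bound for larger densities (Theorem 3) and the example (Theorem 4) follow.

**Lemma 1**
*In a settled view, a sound rule selects a position $j$ with $h_j=h-1$ or $g_j=0$.*

**Proof:** Assume that it selects $j$ with $h_j\ge h$ and $g_j\ge1$. Let $r:=H-h\ge g$. We build a directed state space.

It contains a path $u_0\to\dots\to u_r$, where $u_0$ is the start. The successors of $u_r$ are $v_1,\dots,v_k$, in this order. From each $v_i$, a private path of $h_i\ge1$ actions leads to the goal. Set $g(u_i):=\min(i,g)$ and $g(v_i):=g_i$, and set $g:=0$ on the remaining states.

For $w=v_j$, and also for $w=u_r$ if $r\ge1$, add a path from the goal to $w$ whose inner states have g-values $0,1,\dots,g(w)-1$. Finally, let all h-values be exact. These values are consistent.

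The h-values never change. The added paths are never visited, so G-UPDATE cannot raise $g(u_r)$ or $g(v_j)$. No other $v_i$ is visited as long as the rule selects $v_j$. By induction, every trial presents the given view at $u_r$. Every trial therefore has cost $r+1+h_j>H=C^*$, which contradicts soundness. ■

**Lemma 2**
*Under A1-2, every run ends with $H=C^*$, and hence with $h(v)\ge C^*-sd(v)$ for all $v$.*

**Proof:** The run is finite because its trials terminate and the values are bounded, nondecreasing integers. Its last trial changes no value. That trial cannot return to the start, since it would then cycle forever, and the start is the only cell with $g=0$.

At the start, $g+h=H$. As long as $h\ge2$ and $g+h\le H$, the view is settled. By Lemma 1, the next move then lowers $h$ by one. It raises $g$ by at most one, so $g+h\le H$ persists.

After $H-1$ moves, the agent is in a cell with $h=1$, which is adjacent to the goal. Thus $C^*\le H$, and admissibility gives equality. The last claim follows from consistency. ■

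The next lemma is standard.

**Lemma 3**
*On a solvable Gridworld with $n$ states, a run of LRTA\* has $T\le n$ trials and at most $T C^*+\sum_v\bigl(gd(v)-N(v,s_{goal})\bigr)$ actions.*

**Proof:** LRTA\* always moves to a cell whose h-value is one less than the updated h-value of the current cell. The length of a trial is therefore the value of $H$ at its beginning plus the total increase of h-values during it. This gives the bound on actions.

After the last increase in a trial, the increased value equals the length of the remaining walk, so it is exact. Every trial but the last thus makes a new non-goal value exact. ■

Stronger estimates of the following kind are known (Antal & Pisztora 1996). We give a proof that also applies to a finite map.

**Lemma 4**
*For $q<1/2$ there is a constant $C$ with the following property, in any rectangle and in $\mathbb Z^2$. Let $\Delta(u,v)$ be the length of a shortest free path from $u$ to $v$, or zero if there is none. Then $\mathbb E\,\Delta(u,v)\le C(N(u,v)+1)$.*

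**Proof:** Join $u$ to $v$ by a 4-connected path $\Lambda$ of at most $2N(u,v)+1$ cells, ignoring obstacles. Let $K$ be the union of $\Lambda$ and all 4-connected obstacle clusters that meet it or are 4-adjacent to it. By F1, $\mathbb E|K|=O(|\Lambda|)$. For each component $Q$ in F2, the set $\partial Q$ is free.

Take a free path from $u$ to $v$ and a maximal segment of it inside one component $Q$. Each end $w$ of the segment is adjacent to a cell $w'\notin Q$. If they are 4-adjacent, then $w\in\partial Q$. Otherwise, let $w''$ be 4-adjacent to both. Either $w''\in K$ and $w\in\partial Q$, or $w'\in K$ and $w''\in\partial Q$.

By F2, we can therefore reroute the segment through $\partial Q$, keeping it within distance one of $K$. Doing so for all segments shows that $\Delta(u,v)\le9|K|$. ■

The next argument is that of (Dirr *et al.* 2010).

**Lemma 5**
*Let the points of $\{0,\dots,m\}\times\{0,1,2,\dots\}$ be randomly marked bad. Assume that every finite set $F$ is entirely bad with probability at most $1000^{-|F|}$. Then, with probability at least $0.96-2(m+1)100^{-K}$, there is a function $\xi:\{0,\dots,m\}\to\{0,\dots,K-1\}$ such that:*

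1. *$\xi(0)=\xi(m)=0$,*
2. *$|\xi(i+1)-\xi(i)|\le1$ for all $i<m$, and*
3. *no point $(i,\xi(i))$ is bad.*

**Proof:** Consider walks that begin at height zero. A walk may step from $(i,k)$ up to $(i,k+1)$ if $(i,k)$ is bad. It may always step down to $(i\pm1,k-1)$, within the given set of points. Let $\xi(i)$ be the greatest height that any walk reaches in column $i$. If these heights are finite, properties 2 and 3 hold.

If $\xi(i)\ge r\ge1$, some self-avoiding walk ends in column $i$ after $a$ up-steps and $b\le a-r$ down-steps. Reading the steps backwards shows that there are at most $3^{a+b}$ candidates. Each requires $a$ distinct bad points. Hence
$$\Pr(\xi(i)\ge r)\le\sum_{a\ge r}\sum_{b\le a-r}3^{a+b}1000^{-a}\le 2\cdot100^{-r}.$$
Use $r=1$ for the two end columns and $r=K$ for all columns. ■

#### The construction

Through the proof of Theorem 1, we assume A1-3, $0<q\le q_0$, $\lfloor L/2\rfloor\le M\le L$, and that $L$ is large. The integer $B\ge4$ and the density $q_0$ are absolute constants, fixed in Lemma 6. Let $W:=5B$.

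**Blocks.** The *strip* consists of the lowest $\lfloor L/2\rfloor$ rows. Divide it into *bands* $0,\dots,J$ of $B$ rows each, adding any leftover rows to band $J$. *Slab* $i$ consists of the columns $iW\le x<(i+1)W$. *Block* $(i,j)$ is the intersection of slab $i$ and band $j$. Its *anchor* is the cell $(iW,jB)$.

**Start and goal.** Let $Y:=[0.245L,0.255L]$. We condition on a start in $[0.01L,0.02L]\times Y$ and a goal in $[0.98L,0.99L]\times Y$. We also condition on the three eastern neighbors of the start and the three western neighbors of the goal being obstacles, and on all other cells within distance $100W$ of the start or goal being free. This event, called $\mathcal S$, has probability bounded below independently of $L$. We fix any such start and goal.

Let $\sigma$ and $\gamma$ be the cells directly north of the start and goal. A cell is *live* if it lies on an eastward path from $\sigma$ to $\gamma$. Neither the first nor the last move of a trial can increase $x$. So if a live cell exists, then $C^*=D+2$ and the instance is nearly exact. After the first iteration, every live cell $v$ satisfies
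$$\beta(v)\le1\qquad\text{and}\qquad D+1\le H\le sd(v)+h(v)\le D+1+\beta(v).\tag{2}$$

**Arrows.** The *standard view* at $v$ is the view that results if $H=D+1$, and $\alpha=0$ and $\beta=1$ at $v$ and its free neighbors. Suppose that $x_s+2\le x(v)<x_g$ and that $v$ has a free eastern neighbor. Then this view is settled, and by Lemma 1 the rule selects an eastern neighbor.

The *arrow* of $v$ is the move that the rule would select in the standard view if all eight neighbors were free. For this definition, we also draw orders for cells outside the map. Exchanging two neighbors with equal values in the order leaves the view unchanged. By A3, the arrows are therefore independent and uniform over northeast, east and southeast.

```
    #   #   #   #   #   #
    #   d'  #   #   #   #
    #   #   p'  p   #   #
    .   .   #   #   t   e
    #   #   #   d   #   #
    #   #   #   #   #   #
```

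*Figure 2: A trap. Cells marked # are obstacles. The only neighbor of $d$ is $t$, and the only neighbor of $d'$ is $p'$.*

**Traps.** A *candidate* is an anchor $e$ in $[0.05L,0.06L]\times Y$. There are $\Omega(L^2)$ candidates. The trap at $e$ is *set* if the following conditions hold.

**T1** The pattern of Figure 2 occurs with $e$ in the position shown. All other cells within distance $100W$ of $e$ are free.

**T2** The order at $t$ is such that the rule does not select $p$ in the following view: $H=D+1$, $\alpha=\beta=0$ at $t$, $p$ and $d$, $\alpha(e)=0$, and $\beta(e)=1$.

**T3** At $e$ and the next $25W-1$ cells of its row, the order is such that the rule selects the cell due east in the standard view.

In T2, the cells $p$ and $d$ have equal values. In T3, all eastern neighbors do. By exchanging such neighbors, we see that each of these cells has at least one suitable order. Given $\mathcal S$, a trap is thus set with probability at least some $c_1>0$ that depends on neither $L$ nor the rule.

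**Roads.** A block $(i,j)$ is *clear* if both of the following hold:

- There is no obstacle within distance $20W$ of its anchor.
- From every cell of slab $i$ within distance $W$ of its anchor, the walk along the next $W$ arrows always stays less than $B/2$ rows from its first row.

A *road* is a sequence of clear blocks $(i,j(i))$ in consecutive slabs with $|j(i+1)-j(i)|\le4$.

Let the start, the goal and $e$ lie in blocks $(i_s,j_s)$, $(i_g,j_g)$ and $(i_e,j_0)$. Put $i_0:=i_e+25$ and $i_1:=i_0+\lfloor0.45L/W\rfloor$. A set trap is *armed* if the following five roads exist:

- an *approach* from $(i_s+25,j_s)$ to $(i_e-25,j_0)$;
- an *upper fence* $(i,u(i))$ from $(i_0,j_0)$ to $(i_1,J)$, with $u$ strictly increasing;
- a *lower fence* $(i,l(i))$ from $(i_0,j_0)$ to $(i_1,0)$, with $l$ strictly decreasing;
- two *returns*, from $(i_1,J)$ and from $(i_1,0)$ to $(i_g-25,j_g)$.

A cell is *downstream* of the trap if it lies on an eastward path from $e$ to $\gamma$.

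**Lemma 6**
*The constants $B$ and $q_0$ can be chosen so that the following hold.*

1. *Given $\mathcal S$ and that a trap is set, it is armed with probability at least $1/2$.*
2. *For an armed trap, $p'$, $p$, $t$ and all downstream cells are live. Every cell of the map within distance $2W$ of the anchor of a fence block is downstream. So are the cells in T3 and their free neighbors other than $t$.*

**Proof:**

1. The obstacles and orders prescribed by $\mathcal S$ and T1-3 play no role in whether a block in the slabs of the five roads is clear. The prescribed free cells can only help. By Hoeffding's maximal inequality, such a block fails to be clear with probability
$$O\bigl(B^2(q+\exp(-B/40))\bigr).$$
This event depends only on cells within distance $20W$ of the anchor. That neighborhood meets the neighborhoods of at most $\kappa:=81\cdot401$ blocks. Choose $B$ and then $q_0$ so that the probability is at most $1000^{-\kappa}$. Any set $F$ of blocks contains at least $|F|/\kappa$ blocks with disjoint neighborhoods. So all of its blocks fail with probability at most $1000^{-|F|}$.

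For each road, let $r(i)$ be the linear interpolation between its prescribed end bands, rounded down. For large $L$, the absolute slope is below 3 for all five roads, and it lies between 2.7 and 2.9 for the fences. Thus $r$ changes by at most 3 per slab, and by 2 or 3 for the fences.

For the lower fence and its return, we have $r\le0.52J$. Call $(i,k)$ bad if $k\le J/4$ and block $(i,r(i)+k)$ is not clear. For the other roads, we have $r\ge0.48J$, and we use block $(i,r(i)-k)$ instead.

Apply Lemma 5 with $K=\lfloor J/4\rfloor$. Then $r\pm\xi$ is the required road, and the fences are strictly monotone. Each of the five applications fails with probability less than $0.05$.

2. We use the fact that two cells with $|\Delta y|\le\Delta x$ are joined by an eastward path if their bounding rectangle is free. In particular, consecutive anchors of a road are so joined.

The cells prescribed to be free by $\mathcal S$ connect $\sigma$ to the approach and the returns to $\gamma$. Those prescribed by T1 connect the approach through $p',p,t,e$ to the fences. This proves the claim on live cells.

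Extend a fence forwards by its return, and backwards by 20 anchors in the row of $e$. Let $v$ be within distance $2W$ of its anchor in slab $i$, where $i_0\le i\le i_1$. The anchors in slabs $i-20$ and $i+20$ are at least $18W$ columns and at most $80B+2W=18W$ rows away from $v$. Both bounding rectangles lie within distance $20W$ of the anchor in slab $i$, so they are free. Hence $v$ is downstream. The last claim now follows from T1. ■

Initially, $\alpha=\beta=0$ on the free cells of a trap. If the trap is armed, Lemma 2 and Equation 2 imply that the run ends with $\beta(t)=1$. We say that the trap *fires* in the iteration that raises $h(t)$.

**Lemma 7**
*After an armed trap fires, the agent moves to $e$, either directly or via $d$ and $t$. It then moves due east to the anchor of block $(i_0,j_0)$. From the firing until the next visit to $p$, we have $H=D+1$, and $\alpha=0$ and $\beta=1$ at $t$ and all downstream cells.*

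**Proof:** We first show that neither $d$ nor $d'$ is visited before the trap fires. Consider an iteration at $p'$ or $t$ that precedes the firing, and assume that both are still unvisited.

Since $\alpha(d')=0$ and $\beta(t)=0$, Equation 1 gives $\alpha=\beta=0$ at $p'$, $p$ and $t$. The current cell therefore has $g+h=D\le H$. Its h-value is not raised in this iteration, so its view is settled. By Lemma 1, the agent moves to a smaller h-value. The adjacent cell $d$ or $d'$ has a larger h-value and is not selected.

Now consider the iteration in which the trap fires. As above, $\alpha=\beta=0$ at $t$, $p$ and $d$ before the update, and $\alpha(e)=0$. Raising $h(t)$ requires $\beta(e)\ge1$. Equation 2 then gives $\beta(e)=1$ and, applied to $p$, gives $H=D+1$. This is the view of T2, so the agent moves to $e$ or $d$.

The values of $p$ remain unchanged until $p$ is visited. Until then, Equations 1 and 2 give the last claim of the lemma.

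If the agent moves to $d$, it must return to $t$. There, $g+h=D+1=H$ and $h(e)=h(t)-1$, so the view is settled. Both $p$ and $d$ have h-values of at least $h(t)$. Lemma 1 forces the move to $e$. From there on, the views are standard by Lemma 6(2), and T3 applies. ■

**Lemma 8**
*After an armed trap fires, the trial continues for at least $0.44L$ actions during which no other armed trap fires. If $M=\lfloor L/2\rfloor$, then no other armed trap fires during the rest of the trial.*

**Proof:** Let $Z$ consist of the blocks $(i,j)$ with $i_0\le i\le i_1$ and $l(i)\le j\le u(i)$, together with the part of the strip east of slab $i_1$. A *border cell* is a cell of $Z$ that is adjacent to a cell of the strip outside $Z$. Since $l(i_1)=0$ and $u(i_1)=J$, all border cells lie in slabs $i_0,\dots,i_1$.

A border cell in block $(i,j)$ satisfies $i=i_0$, or $j\ge u(i-1)\ge u(i)-4$, or $j\le l(i-1)\le l(i)+4$. It is therefore within distance $W$ of a fence anchor in its slab. In particular, it is downstream.

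By Lemma 7, the agent enters $Z$. We follow it until it reaches slab $i_1$ or, if $M=\lfloor L/2\rfloor$, until the trial ends. During this period, it can leave $Z$ only from a border cell.

Assume that the agent is in a border cell of block $(i,j)$ and has not visited $p$ since the firing. As long as it moves east within slab $i$, it and its neighbors stay within distance $2W$ of the fence anchor. By Lemmata 6(2) and 7, its view is then standard, so its next move is again to the east. It thus enters slab $i+1$ after at most $W$ moves, visiting only downstream cells.

Case (i): $i<i_1$. Then $1\le j\le J-1$. Since the fence block is clear, the arrows lead less than $B/2$ rows away and avoid the top and bottom rows of the map. All eight neighbors are therefore present, and the agent follows the arrows. It enters slab $i+1$ in one of the bands $j-1$, $j$, $j+1$. Since $l(i+1)\le l(i)-1$ and $u(i+1)\ge u(i)+1$, it is in $Z$ again.

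Case (ii): $i=i_1$. This case arises only if the map equals the strip. Then all of slab $i_1+1$ belongs to $Z$.

By induction, the agent visits only $d$, $t$, downstream cells and cells of $Z$ during the period. In particular, it does not visit $p$. It needs at least $(i_1-i_0)W\ge0.44L$ actions to reach slab $i_1$, and the goal lies farther east.

Let $\tilde t\ne t$ be the cell $t$ of another armed trap. It is not $d$, which has only one neighbor. If it is downstream, then $\beta(\tilde t)=1$ by Lemma 7. If it lies in $Z$, take an eastward path from $\sigma$ to $\tilde t$. This path stays west of slab $i_1$, so it enters $Z$ at a border cell. That cell has $\beta=1$, and Equation 1 gives $\beta(\tilde t)=1$. In both cases, the other trap fired before the present one. ■

**Theorem 1 (Lower bound for all sound rules)**
*There is a $q_0>0$ such that for every $q\in(0,q_0]$ there is a $c>0$ with the following property. For all sufficiently large $L$ and $\lfloor L/2\rfloor\le M\le L$, a random instance is nearly exact with probability at least $c$. Conditioned on this event, and under A1-3:*

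1. *the expected number of actions of a run is at least $cL^3$, and*
2. *if $M=\lfloor L/2\rfloor$, the expected number of trials is at least $cL^2$.*

*The constants do not depend on the rule. In particular, the bounds hold for FALCONS with and without G-UPDATE.*

**Proof:** Let $X$ be the number of armed traps, with $X:=0$ outside $\mathcal S$. By Lemma 6, each of the $\Omega(L^2)$ candidates is armed with probability at least $\Pr(\mathcal S)c_1/2$. Hence $\mathbb EX=\Omega(L^2)$, and $\Pr(X\ge1)$ is bounded below.

If $X\ge1$, the instance is nearly exact and all $X$ traps fire. By Lemma 8, the run then has at least $0.44LX$ actions. If $M=\lfloor L/2\rfloor$, it also has at least $X$ trials. Since $X$ vanishes on instances that are not nearly exact, conditioning cannot decrease its expectation. ■

For comparison, we use the backtracking method of SLA\* (Shue & Zamani 1993). The agent keeps a stack that holds a path from the start to the current cell, and it uses no g-values. If H-UPDATE raises the value of a cell other than the start, the agent pops that cell and moves back. Otherwise, it moves to the first neighbor with the smallest h-value and pushes it. This method is not a rule in the sense of D2 because it reads the stack.

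**Theorem 2 (Upper bounds)**

1. *In the setting of Theorem 1, LRTA\* needs at most $L^2$ trials and $O(L^3)$ expected actions.*
2. *On every nearly exact instance with $n$ states, backtracking converges to a shortest path in at most two trials and $2C^*+6n$ actions.*

**Proof:**

1. By Lemmata 3 and 4, the expected number of actions is $O(L^3)$ if unsolvable instances count as zero. Conditioning on an event of probability at least $c$ multiplies this by at most $1/c$. The bound on trials is in Lemma 3.

2. At the beginning of each iteration, the cell at depth $k$ of the stack has $h=H-k$. A cell $v$ is therefore raised only when $sd(v)+h(v)\le H\le C^*$. Initially, $sd(v)+h(v)\ge N(s_{start},s_{goal})\ge C^*-2$. So each cell is raised at most three times, and there are at most $3n$ pops.

At the goal, the stack holds a path of length $H\le C^*$, which is a shortest path. The first trial thus has at most $C^*+6n$ actions. Each cell on the stack was a first minimizer when it was pushed. Its value has not changed since, and the other values have not decreased. The second trial therefore follows this path without changing a value. ■

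**Theorem 3 (Densities below one half)**
*Let $0<q<1/2$ and $M=L$, and condition only on the instance being solvable. Then LRTA\* needs $O(L^3)$ expected actions. Every method that changes h-values only by one H-UPDATE per action, and ends with $H=C^*$, needs $\Omega(L^3)$ expected actions. This includes all sound rules and backtracking.*

**Proof:** Extend the random obstacles to $\mathbb Z^2$. Let $\ell:=\eta L$, where the constants $\delta,\eta,\rho>0$ are chosen below. With probability bounded below, the start lies in $[0.4L,0.6L]^2$ and $s_{goal}-s_{start}\in[(1-\delta)\ell,\ell]^2$. Fix such a pair.

A path between them with at most $(1+\delta)\ell$ moves has at most $4\delta\ell$ moves that are not to the northeast. There are $\exp(O(\delta\log(1/\delta))\ell)$ such self-avoiding paths, and each is free with probability at most $(1-q)^{\ell/2}$. For a small enough $\delta$, the probability that any of them is free tends to zero.

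Let $v$ be within distance $\rho\ell$ of the start. By F1 and the Harris inequality, the start, the goal and $v$ are connected in $\mathbb Z^2$ with probability at least $\theta^3$. Let $C':=8C/\theta^3$, where $C\ge1$ is the constant of Lemma 4. By Markov's inequality, each of the bounds
$$\Delta(s_{start},s_{goal})\le C'\ell,\qquad \Delta(s_{start},v)\le C'\rho\ell$$
fails with probability at most $\theta^3/4$.

Choose $\eta:=1/(4C')$ and $\rho:=\delta/(2C'+2)$. Paths of these lengths then stay inside the map. For large $L$, with probability at least $\theta^3/3$, the instance is solvable and
$$C^*-sd(v)-N(v,s_{goal})\ge(1+\delta)\ell-C'\rho\ell-(1+\rho)\ell=\delta\ell/2.$$
Ending with $H=C^*$ then requires $h(v)$ to grow by at least $\delta\ell/2$. Each update contributes at most two. Summing over the $\Omega(L^2)$ cells $v$ gives the lower bound.

We have also shown that the probability of being solvable is bounded below. The upper bound thus follows as in Theorem 2(1). ■

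**Theorem 4 (A map with an unbounded speedup)**
*Let $L$ be even and large. Consider the map $\{0,\dots,L\}\times\{-L/2,\dots,L/2\}$ with start $(0,0)$, goal $(L,0)$, and the three obstacles $(L-1,-1)$, $(L-1,0)$ and $(L-1,1)$.*

1. *For all successor orders, FALCONS needs $O(L)$ trials and $O(L^2)$ actions, with or without G-UPDATE.*
2. *Under A3, LRTA\* needs $\Omega(L^2)$ trials and $\Omega(L^3)$ actions in expectation.*

**Proof:** Here $C^*=L+1$. Every free cell other than the goal has $sd(x,y)=\max(x,|y|)$, so its g-value is exact. It also has $gd(x,y)=\max(L-x+1,|y|)$, except that $gd(L-2,0)=4$.

1. Let $\varphi:=sd+h$. By consistency, $\varphi\ge H$ everywhere, so $f=\varphi$ except possibly at the goal. We show by induction that every iteration begins in a cell with $\varphi=H$.

This holds at the start, and the update there makes $H$ equal to the smallest $\varphi$ of a neighbor. At any other non-goal cell $s$ with $\varphi(s)=H$, a neighbor that is closer to the start has $\varphi\le H$. So the selected neighbor has $\varphi=H$ too. The goal is no exception: its neighbors have $\varphi\ge L+1$, so they are visited only when $H=L+1$, and then $f=\varphi=H$ at the goal.

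If an iteration raises no h-value, some neighbor has a smaller h-value and hence $\varphi=H$. FALCONS then selects such a neighbor. A trial with $k$ increases of h-values therefore has at most $C^*+2k$ actions. Each cell is raised at most twice, because $\varphi\ge L$ initially and $H\le L+1$.

After the first trial, $H=C^*$ and no g-value changes. Each further increase takes $\varphi$ from $C^*$ to a larger value. This happens at most once per cell, and only at cells that lie on no shortest path and initially have $\varphi\le L+1$. By the formulas above, these are among $(L-2,0)$ and the $L$ cells with $|y|=x+1$. The run thus has at most $L+3$ trials and $O(L^2)$ actions.

2. Let $v$ satisfy $L/4\le x(v)\le L/2$ and $|y(v)|\le L/10$. All cells within distance $L/10+3$ of $v$ have $\beta\le1$. By Lemma 2, $\beta(v)$ is raised from 0 to 1 during the run. By Equation 1, those nearby cells that are reachable from $v$ by an eastward path then have $\beta=1$.

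With probability $1/64$, due east is first in the orders of both $v$ and $v+(1,0)$. In that case, LRTA\* moves to $v+(2,0)$ after raising $h(v)$. At a nearby cell $v+(a,b)$ with $|b|\le a-2$, all eight neighbors have $\beta=1$. So LRTA\* moves east, and the inequality persists. No value is raised during the $\lfloor L/10\rfloor$ iterations that follow the increase of $h(v)$.

These time intervals are disjoint for different cells $v$, which gives $\Omega(L^3)$ expected actions. Since $gd(v)-N(v,s_{goal})\le2$ everywhere, Lemma 3 then gives $\Omega(L^2)$ expected trials. ■
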